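\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{setting}[lemma]{Setting}

\begin{document}

\title{Deep neural network approximations below the\\ Monte Carlo cost
for Kolmogorov equations\\ with nonlinear drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
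\maketitle

\begin{abstract}
Proofs that deep neural networks (DNNs) approximate solutions of partial
differential equations (PDEs) without the curse of dimensionality usually
rebuild a Monte Carlo algorithm inside a network. Grohs, Jentzen, and Salimova
made this an abstract theorem. For Kolmogorov PDEs with nonlinear Lipschitz
drift they deduced that accuracy $\eps$ in dimension $d$ takes at most
$cd^c\eps^{-(\ee+6)}$ parameters, where $\ee$ is the exponent of the data. As
long as each of $\eps^{-2}$ samples has its own subnetwork, the exponent cannot
drop below $2$. We prove a transfer theorem for ReLU networks in which $M$
samples that are computable with little memory are charged only $\sqrt M$, and
we construct such samples for $d$-dimensional diffusions with unbounded
nonlinear drift. Suppose that the networks for the data have $H$ hidden layers
and polynomially bounded weights, and that the weight matrices for the drift
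have polylogarithmic row sums. For nondegenerate constant diffusion we obtain
every exponent above $\max\{1,H\ee/2\}$, in the uniform norm and with polynomial
dependence on $d$. This is optimal for $H=1$ and $\ee\ge2$. Without the row sum
condition it holds with a quasi-polynomial factor in $d$. With that condition,
degenerate diffusion still admits an exponent below $2$ whenever $\ee<2$.
\end{abstract}

\tableofcontents

\section{Introduction}

Deep neural networks (DNNs) are now a common tool for the numerical solution of
high-dimensional partial differential equations (PDEs). For many equations it
has been proved that they can avoid the curse of dimensionality, meaning that
the number of parameters is polynomial in the dimension $d$ and in the
reciprocal of the accuracy $\eps$. The articles \cite{GHJW,GGJKS,GS} treat heat,
Black--Scholes, and L\'evy models, the articles \cite{JSW,RZ,HJS,BS} treat
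Kolmogorov PDEs with nonlinear drift, the articles \cite{HJKN,CHW,AJKP,MS} treat
semilinear PDEs, and \cite{KK} treats elliptic problems. Their common method is
to fix a good realization of a Monte Carlo algorithm and to rebuild it as a
network.

Grohs, Jentzen, and Salimova formulated this method as an abstract theorem with
explicit exponents \cite[Theorem~2.3]{GJS}. For Kolmogorov PDEs whose initial
value and drift are approximable with exponents $\ee$ and $\ee/2$, they derived
the bound $cd^c\eps^{-(\ee+6)}$ \cite[Theorems~1.1 and~4.5]{GJS}. Better schemes
and leaner architectures reduce the number $6$. They do not lead below the
exponent $2$, because each of the $\eps^{-2}$ samples still occupies a part of
the network.

We show that the network can be much smaller than the algorithm it reproduces,
even when the drift is nonlinear and unbounded. Our abstract result,
Theorem~\ref{thm:main}, charges only $\sqrt M$ for $M$ samples, provided that
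each sample is computed by a narrow branching program, that is, with little
memory. The Euler scheme is not of this kind, since it carries $d$ coordinates
through many steps. Removing the drift by Girsanov's theorem does not help
either, since a drift of norm $\sqrt d$ produces a variance exponential in $d$.
Most of the work therefore goes into a new sampler with little memory and
polynomial variance. It leads to Theorem~\ref{thm:pde}, of which
Theorem~\ref{thm:intro} is a special case.

Networks are defined as in \cite{GJS}. A network with layer sizes
$l_0,\dots,l_L$ is a tuple $\Phi$ of affine maps $\R^{l_{k-1}}\to\R^{l_k}$,
$1\le k\le L$. It has $L-1$ hidden layers and
$\cP(\Phi)=\sum_kl_k(l_{k-1}+1)$ parameters, zeros included. Its realization
$\cR(\Phi)$ is the composition of these maps, with $z^+=\max\{z,0\}$ applied
coordinatewise between consecutive ones. We write $\|\cdot\|$ for the Euclidean
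norm and its operator norm, and $\|\cdot\|_q$, $q<\infty$, for the norm of
$L^q(\P)$.

\begin{theorem}\label{thm:intro}
Let $T>0$, $\kappa\ge1$, $\ee\ge0$, $H\in\N$. Let functions
$\varphi_{0,d}\colon\R^d\to\R$, $\varphi_{1,d}\colon\R^d\to\R^d$ and networks
$\phi^{m,d}_\delta$ satisfy, for all $d\in\N$, $\delta\in(0,1]$, $m\in\{0,1\}$,
$x,y\in\R^d$,
\begin{equation}\label{eq:reg}
\begin{gathered}
|\varphi_{0,d}(0)|+\|\varphi_{1,d}(0)\|\le\kappa d^\kappa,\qquad
\|\varphi_{1,d}(x)-\varphi_{1,d}(y)\|\le\kappa\|x-y\|,\\
|\varphi_{0,d}(x)-\varphi_{0,d}(y)|
\le\kappa d^\kappa(1+\|x\|+\|y\|)^\kappa\|x-y\|,
\end{gathered}
\end{equation}
\begin{equation}\label{eq:app}
\|\varphi_{m,d}(x)-\cR(\phi^{m,d}_\delta)(x)\|
\le\delta\kappa d^\kappa(1+\|x\|)^\kappa,\qquad
\cP(\phi^{m,d}_\delta)\le\kappa d^\kappa\delta^{-2^{-m}\ee}.
\end{equation}
Assume moreover, for all $d,\delta,m$, that
\begin{itemize}
\item[\rm(D)] $\phi^{m,d}_\delta$ has at most $H$ hidden layers, and its
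parameters have modulus at most $\kappa(d/\delta)^\kappa$;
\item[\rm(S)] every row of every weight matrix of $\phi^{1,d}_\delta$ has
$\ell^1$-norm at most $\kappa(\ln(3d/\delta))^\kappa$.
\end{itemize}
Let $u_d\in C([0,T]\times\R^d)$ be the at most polynomially growing viscosity
solution of
\[
\partial_tu_d=\langle\varphi_{1,d},\nabla u_d\rangle+\Delta u_d,\qquad
u_d(0,\cdot)=\varphi_{0,d}.
\]
Then for every $\rho>0$ there are $c>0$ and networks $\Psi_{d,\eps}$ such that,
for all $d\in\N$ and $\eps\in(0,1]$,
\[
\sup_{x\in[0,1]^d}|u_d(T,x)-\cR(\Psi_{d,\eps})(x)|\le\eps,\qquad
\cP(\Psi_{d,\eps})\le c\,d^c\,\eps^{-\max\{1,H\ee/2\}-\rho}.
\]
\end{theorem}

We comment first on the hypotheses. After enlarging $\kappa$, conditions
\eqref{eq:reg} and \eqref{eq:app} follow from the assumptions of
\cite[Theorem~1.1]{GJS}. Conditions (D) and (S) are additional. They allow
drifts that couple all coordinates and grow linearly. An example is the
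interacting system
\begin{equation}\label{eq:example}
(\varphi_{1,d}(x))_i=f_1(x_i)+\textstyle\sum_{j=1}^dJ^d_{ij}f_2(x_j-x_i),
\end{equation}
where $f_1,f_2$ are Lipschitz with derivatives of bounded variation, and the
absolute row and column sums of $J^d$ are bounded uniformly in $d$. This covers
lattice and mean field interactions. Replacing $f_1',f_2'$ by step functions
with $O(1/\delta)$ jumps and no larger variation, $\delta$-close on
$[-1/\delta,1/\delta]$, verifies the hypotheses on the drift with $H=1$ and
$\ee=2$.

For $H=1$ and $\ee=2$ the exponent $8$ of \cite{GJS} becomes $1+\rho$. For
$\ee=0$ and any $H$ the exponent $6$ becomes $1+\rho$.
Proposition~\ref{prop:lower} shows that for $H=1$ and $\ee\ge2$ the number
$\ee/2$ is optimal, even for $L^2$-errors. Theorem~\ref{thm:pde} also gives
three further bounds. Without (S) the same exponent holds with $d^{c+c\ln d}$ in
place of $d^c$. Under (D) and (S), arbitrary constant diffusion matrices of
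polynomial trace admit an exponent below $2$ whenever $\ee<2$. Without (D) and
(S) we get $\max\{2,\ee\}+\rho$. The last bound comes from ordinary multilevel
sampling and is a by-product; the subject of this article is the range below it.

The theorem has limits. We do not track the exponent of $d$, and we do not
know whether an exponent below $2$ is possible for data of unrestricted depth.
As in \cite{GJS}, we count parameters and prove existence only. Our weights have
long binary expansions, so the saving is not a saving in bits (compare
\cite{MX}).

We turn to related results. To our knowledge, no exponent below $2$ with
polynomial dependence on $d$ has appeared for Kolmogorov PDEs with drifts such
as \eqref{eq:example}. Small exponents are obtained in \cite{EGJS} for
Black--Scholes prices with an explicit product formula. The recent article
\cite{MS} obtains $d^{4+\rho}\eps^{-3-\rho}$ for residual networks and
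semilinear heat equations with ridge-sum initial values. The general theorem of
\cite{KBKCS} converts circuits into networks gate by gate. Uniform errors were
obtained for heat equations in \cite{GGJKS}. Theorem~2.3 of \cite{GJS} is stated
for an axiomatic class of networks, whereas Theorem~\ref{thm:main} is specific
to ReLU networks. We do not use the former. Its proof in the arXiv version
invokes $1+\alpha+\dots+\alpha^{n-1}\le e^\alpha$ (Lemma~2.1 there), which fails
for $\alpha=1$ and $n=3$.

Several ideas are borrowed. Digit extraction by networks goes back to
\cite{BMM}. Square root savings in the \emph{storage} of a table are known from
\cite{Yar,VYS,Sie}, and medians remove the exceptional regions of a grid in
\cite{LSYZ,Sie}. Performing many computations inside one integer by Chinese
remaindering is the batching technique of homomorphic encryption \cite{SV}, and
splitting $M$ evaluations into $\sqrt M$ algebraic ones resembles the
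Merlin--Arthur protocol of \cite{Wil}. Lemma~\ref{lem:digits} follows the
residue arithmetic of \cite{BCH}. Lemma~\ref{lem:sparse} applies the multilevel
Picard idea \cite{HJKNW} to the layers of a network. Picard iteration is used to
reduce the depth of samplers in \cite{SL,ACV}. The weights in
Lemma~\ref{lem:weight} are of parametrix type \cite{BK,AK,HTT}. We also use
randomized time steps \cite{KW}, and multilevel and multi-index sampling
\cite{Hei,Gil,HNT}.

Section~\ref{sec:main} proves the abstract theorem. Section~\ref{sec:calc}
develops the calculus that turns networks into branching programs.
Section~\ref{sec:pde} constructs the sampler and proves the upper and lower
bounds for Kolmogorov PDEs.

\section{DNN approximations}\label{sec:main}

The goal of this section is Theorem~\ref{thm:main}. It rests on
Proposition~\ref{prop:pack}, which evaluates a sum of $M$ branching programs
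with about $\sqrt M$ times the parameters needed for one. Lemma~\ref{lem:routine}
does the parameter counting. In Sections~\ref{sec:main} and~\ref{sec:calc}, $C$
denotes absolute constants.

\subsection{Routines}

\begin{definition}[Routines]
A \emph{routine} with $r$ real registers is a finite list of instructions. An
instruction applies the realization of a network to the contents of some
registers and writes the result into some registers. The \emph{cost} of the
routine is the sum, over the instructions, of the parameter counts of these
networks. Initially the first registers hold the argument and the others hold
$0$. The result is read from a prescribed register.
\end{definition}

\begin{lemma}\label{lem:routine}
A function computed by a routine with $r$ registers and cost at most $t$,
$t\ge1$, is the realization of a network with at most $Cr^2t$ parameters.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:routine}]
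Store the register vector $y$ as the hidden layer $(y^+,(-y)^+)$. An instruction
with layer sizes $l_0,\dots,l_L$ is carried out by layers of sizes
$2r,l_1+2r,\dots,l_{L-1}+2r,2r$. The $k$-th affine map has at most
$(l_k+2r)(l_{k-1}+2r+1)\le9r^2l_k(l_{k-1}+1)$ parameters. Concatenate these
blocks, and add an input and an output map.
\end{proof}

We shall extract digits as follows. Let $j\in\N_0$ and $\tau\in(0,1)$, and let
$z\in[0,2^{j+1})$ have fractional part at most $1-\tau$. Then
\begin{equation}\label{eq:digit}
\min\{1,(1+(z-2^j)/\tau)^+\}=\mathbf 1_{\{z\ge2^j\}}.
\end{equation}
Subtracting $2^j$ times this digit and repeating, a routine finds the binary
digits of $\lfloor z\rfloor$ at constant cost per digit.

\subsection{Sums of branching programs}

\begin{definition}[Programs]
An (algebraic branching) \emph{program} of width $w\in\N$ and length $\ell\in\N$
in the variables $y_1,\dots,y_n$ is an expression
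\[
F(y)=\mathbf b^\top(G_\ell+y_{i_\ell}G'_\ell)\cdots(G_1+y_{i_1}G'_1)\,\mathbf a
\]
with $\mathbf a,\mathbf b\in\mathbb Z^w$ and
$G_k,G_k'\in\mathbb Z^{w\times w}$. It \emph{reads} $y_i$ once for each $k$ with
$i_k=i$.
\end{definition}

Width and length can be increased by padding. An automaton with $w$ states and
time-dependent transitions, which inspects $\ell$ bits in a fixed order and
returns an integer depending on its final state, is such a program on
$\{0,1\}^n$: write its transitions as $0$--$1$ matrices.

\begin{prop}\label{prop:pack}
Let $s\in\N$, and let $F_1,\dots,F_M$ be programs of width $w$ and length $\ell$
in $n$ variables with $|F_j|\le2^s$ on $\{0,1\}^n$. Then $\sum_jF_j$ agrees on
$\{0,1\}^n$ with the realization of a network with at most
$Cn^3w^4\ell\sqrt M\,(s+\ln M)$ parameters.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:pack}]
Insert identity factors so that all programs have length $L=n\ell$ and read the
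variables in the same order $i_1,\dots,i_L$. Put $m=\lceil\sqrt M\rceil$, add
zero programs, and label the programs $F_{pj}$, $1\le p,j\le m$. For
$y\in\{0,1\}^n$ let
\[
\Sigma_j=m2^s+\sum_pF_{pj}(y)\ge0,\qquad\Sigma=\sum_j\Sigma_j,\qquad D=8m^22^s.
\]
Then $\Sigma\le D/4$, and it suffices to compute $\Sigma$. Let $q_j$ be the
least power of the $j$-th prime with $q_j\ge D^2$. That prime is at most
$(j+1)^2\le D$, so $Q=q_1\cdots q_m\le D^{3m}$.

By the Chinese remainder theorem there are vectors $\mathbf a_p,\mathbf b_p$ and
matrices $G_{p,k}(0)$, $G_{p,k}(1)$ with entries in $\{0,\dots,Q-1\}$ which, for
every $j$, are congruent modulo $q_j$ to the objects $\mathbf a$, $\mathbf b$,
$G_k$, $G_k+G_k'$ of $F_{pj}$. Hence
\[
V=m2^s+\sum_{p=1}^m\mathbf b_p^\top G_{p,L}(y_{i_L})\cdots
G_{p,1}(y_{i_1})\,\mathbf a_p
\quad\text{satisfies}\quad V\equiv\Sigma_j\pmod{q_j}\quad\text{for all }j.
\]
For any choice of the bits in these factors, $V$ and the entries of all partial
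products applied to $\mathbf a_p$ lie in $[0,\Gamma]$, where
$\Gamma=D(wQ)^{L+2}$. For such a partial product $v$ and $z\in\{0,1\}$, the next
one is therefore
\[
G_{p,k}(z)v=\big(G_{p,k}(0)v-\Gamma z\mathbf 1\big)^+
+\big(G_{p,k}(1)v-\Gamma(1-z)\mathbf 1\big)^+.
\]
Thus a routine with $n+Cw$ registers computes $V$ at cost $Cw^2mL$.

It remains to recover $\Sigma$ from $V$. Put
$\alpha_j=\lceil q_j/D\rceil/q_j\in[D^{-1},D^{-1}+D^{-2}]$ and
$\alpha=\sum_j\alpha_j\le1$. Modulo $1$, the number $\alpha V$ equals
$\vartheta=\sum_j\alpha_j\Sigma_j$, and $\Sigma\le D\vartheta\le\Sigma+1/4$. In
particular $0\le\vartheta\le1/2$, so
$\vartheta=\operatorname{dist}(\alpha V,\mathbb Z)$. For $k\in\N_0$ the map
$z\mapsto|z-2^k|$ sends $[0,2^{k+1}]$ to $[0,2^k]$ and preserves the distance to
$\mathbb Z$. So $\lceil\log_2\Gamma\rceil$ such maps, followed by
$z\mapsto\frac12-|z-\frac12|$, turn $\alpha V$ into $\vartheta$. Then
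\eqref{eq:digit} yields $\Sigma=\lfloor D\vartheta\rfloor$. These steps use $C$
registers and cost at most $C\log_2\Gamma\le CL(m\ln D+\ln w)$. Now apply
Lemma~\ref{lem:routine}.
\end{proof}

\subsection{A DNN approximation result for randomized algorithms}

Let $\G_{d,k}=\{0,2^{-k},\dots,1-2^{-k}\}^d$. A program on $\G_{d,k}$ means a
program in the $dk$ binary digits of the argument.

\begin{definition}[Packed cost]
A function $U\colon\G_{d,k}\to\R$ has \emph{packed cost} $(r,t)$ if
\[
U=U_0+\sum_i\alpha_i\sum_{j=1}^{M_i}F_{ij}\qquad\text{and}\qquad
t_0+\sum_iw_i^4\,\ell_i\sqrt{M_i}\le t.
\]
Here $U_0$ is computed by a routine with at most $r$ registers and cost $t_0$,
the $\alpha_i$ are real numbers, and the $F_{ij}$ are programs of width $w_i$
and length $\ell_i$ with $|F_{ij}|\le2^r$ on $\G_{d,k}$. We call the inner sums
\emph{blocks}.
\end{definition}

\begin{theorem}\label{thm:main}
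Let $d,k,r\in\N$ with $r\ge dk$, let $t\ge1$, $\eps>0$, and let
$u\colon[0,1]^d\to\R$ satisfy $|u(x)-u(y)|\le\eps$ whenever
$\max_i|x_i-y_i|\le2^{1-k}$. Let $U$ be a random function on $\G_{d,k}$ whose
realizations have packed cost $(r,t)$, and assume
\[
\P(|U(y)-u(y)|>\eps)\le\tfrac18\qquad\text{for every }y\in\G_{d,k}.
\]
Then there is a network $\Psi$ with
\[
\sup_{x\in[0,1]^d}|u(x)-\cR(\Psi)(x)|\le2\eps,\qquad
\cP(\Psi)\le Cr^{10}\,t\ln(2t).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J=64r^2+1$. For $x\in[0,1]^d$ and $0\le j<J$ put
$z_{ji}=(2^k-1)x_i+j/J$ and
$y_j(x)=(2^{-k}\lfloor z_{ji}\rfloor)_{i\le d}\in\G_{d,k}$. Each coordinate of
$y_j(x)-x$ has modulus at most $2^{1-k}$. The tuple $(y_j(x))_j$ is determined
by the integers $\lfloor J(2^k-1)x_i\rfloor$, so it takes at most $(J2^k)^d$
values.

Let $U^{0},\dots,U^{J-1}$ be independent copies of $U$. Fix one such tuple. By
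Hoeffding's inequality, the probability that $|U^j(y_j)-u(y_j)|>\eps$ for at
least $3J/8$ indices $j$ is at most $e^{-J/8}$. Since
$d\ln(J2^k)\le r\ln(65r^2)+r<J/8$, we can fix realizations for which this
happens for no tuple.

For each $j$, our routine applies \eqref{eq:digit} with $\tau=1/J$ to the numbers
$z_{ji}$ and evaluates $U^j$ at the result, using the network of
Proposition~\ref{prop:pack} as a single instruction for each block. It then
sorts the $J$ values by at most $J^2$ minimum--maximum exchanges and returns the
median. For each $i$, at most one $z_{ji}$ has fractional part greater than
$1-1/J$. Hence the extracted digits are those of $y_j(x)$ for all but at most
$d<J/8$ indices $j$. More than half of the $J$ values are thus within $2\eps$ of
$u(x)$, and so is the median.

Since $M_i\le t^2$, each $U^j$ costs at most $Cr^4t\ln(2t)$. The whole routine
has $Cr^2$ registers and cost at most $Cr^6t\ln(2t)$, and
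Lemma~\ref{lem:routine} gives the claim.
\end{proof}

\section{Branching program calculus}\label{sec:calc}

To apply Theorem~\ref{thm:main} we must write samples as programs.
Lemma~\ref{lem:formula} does this for networks in the shape of a tree, which we
call formulas. Its proof uses Lemmas~\ref{lem:subst} and~\ref{lem:digits}.
Lemma~\ref{lem:sparse} shrinks formulas with small row sums. Both results are
needed for growing depth, so we keep the dependence on the depth explicit.

\subsection{Compositions of programs}

\begin{lemma}\label{lem:subst}
Let $F$ be a program of width $w$ that reads its $i$-th variable $r_i$ times.
Let $F_1,\dots,F_n$ be programs of width $w'$ and lengths
$\ell_1,\dots,\ell_n$. Then $F(F_1,\dots,F_n)$ is a program of width $w(w'+1)$
and length $\sum_ir_i\ell_i$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:subst}]
If $F_i=\mathbf b^\top P_{\ell_i}\cdots P_1\mathbf a$, then
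\[
G+F_iG'=\begin{pmatrix}G&G'\otimes\mathbf b^\top\end{pmatrix}
\begin{pmatrix}\Id_w&0\\0&\Id_w\otimes P_{\ell_i}\end{pmatrix}\cdots
\begin{pmatrix}\Id_w&0\\0&\Id_w\otimes P_1\end{pmatrix}
\begin{pmatrix}\Id_w\\ \Id_w\otimes\mathbf a\end{pmatrix}.
\]
Substitute this for each factor of $F$, and absorb the constant matrices into
neighbouring factors or into the end vectors.
\end{proof}

A product of variables is a program of width $1$, and an integer affine form is
a program of width $2$. Both read each variable once. Taking products or integer
affine combinations of programs therefore adds the lengths and multiplies the
width by at most $4$.

\subsection{Digits of a neuron}

\begin{lemma}\label{lem:digits}
Let $b\ge2$ and $c_0,\dots,c_n$ be integers with $\sum_i|c_i|<2^b$. Every binary
digit of $(c_0+\sum_{i\ge1}c_iz_i)^+$, $z\in\{0,1\}^n$, is given by a program of
width at most $b^C$ that reads each $z_i$ at most $b^C$ times.
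\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:digits}]
Let $e_0,\dots,e_\nu\in\N_0$ and $\zeta\in\{0,1\}^\nu$. Column addition computes
digit number $j$ of $e_0+\sum_ie_i\zeta_i$ in $j+1$ passes over $\zeta$, with
carries at most $\nu+1$. This is a program of width $2\nu+3$. We shall use it
with $\nu\le b^C$.

Put $Y=2^b+c_0+\sum_ic_iz_i\in(0,2^{b+1})$. Let $Q$ be the product of the first
$b+1$ primes, so that $2^{b+1}\le Q\le(b+2)^{2b+2}$. For such a prime $p$ and
$0\le a<p$, the indicator $\zeta_{p,a}$ of $Y\equiv a\pmod p$ is a program of
width $p$ that reads each $z_i$ once. Let $e_{p,a}\in[0,Q)$ be congruent to $a$
modulo $p$ and to $0$ modulo $Q/p$. Exactly one of the numbers
\[
Y_t=\sum_{p,a}e_{p,a}\zeta_{p,a}-tQ,\qquad t=0,\dots,b,
\]
lies in $[0,2^{b+1})$, and it equals $Y$.

Choose $b'\le Cb^2$ with $2^{b'}>(b+1)Q$. Column addition computes the digits of
$Y_t+2^{b'}$ from the $\zeta_{p,a}$. The condition $2^b\le Y_t<2^{b+1}$ says that
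digits $b,\dots,b'$ of $Y_t+2^{b'}$ take prescribed values. If it holds, the
lower digits are those of $Y-2^b$. If it holds for no $t$, then $(Y-2^b)^+=0$.
Each digit of $(Y-2^b)^+$ below position $b$ is therefore a sum over $t$ of
products of at most $b'+1$ digits or complemented digits of $Y_t+2^{b'}$, and
the other digits vanish. A bounded number of applications of
Lemma~\ref{lem:subst} finishes the proof.
\end{proof}

\subsection{Formulas}

\begin{definition}[Formulas]
A coordinate $x_i$ is a \emph{formula} of depth $0$ and size $1$. If
$f_1,\dots,f_n$ are formulas, $n\ge1$, and $\psi$ is the identity or
$z\mapsto z^+$, then $\psi(c_0+\sum_{i=1}^nc_if_i)$ is a formula. Its depth is
one more than the largest depth of the $f_i$, and its size is the sum of their
sizes. The real numbers $c_0,\dots,c_n$ at all nodes are its
\emph{coefficients}, and the numbers $\sum_{i\ge1}|c_i|$ are its \emph{row sums}.
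\end{definition}

Under substitution of formulas, depths at most add and sizes at most multiply.
Each output coordinate of a network with layer sizes $l_0,\dots,l_L$ is a
formula of depth $L$ and size $l_0\cdots l_{L-1}$.

\begin{lemma}\label{lem:formula}
Let $f$ be a formula on $\R^d$ of depth at most $D\ge1$ and size at most $S$. Let
$b\ge\max\{2,D,k,\log_2S\}$ be an integer such that all coefficients have
modulus at most $2^b$, and put $s=4b^2(b+1)$. Then there is a program $F$ on
$\G_{d,k}$, of width at most $b^{CD}$ and length at most $Sb^{CD}$, such that
$|f-2^{-s}F|\le2^{-b}$ and $|F|\le2^{Cb^3}$ on $\G_{d,k}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Put $p=4b^2$ and $A=2^{2b+1}\ge(S+1)2^b$. Round all coefficients towards zero to
multiples of $2^{-p}$. By induction on $j$, a subformula of depth $j$ is bounded
by $A^j$ on $[0,1]^d$, before and after rounding, and rounding changes it by at
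most $jA^j2^{-p}\le2^{-b}$.

For a rounded subformula $g$ of depth $j$, the function $Z_g=2^{p(j+1)}g$ takes
integer values of modulus at most $2^{Cb^3}$ on $\G_{d,k}$. Represent it by the
$Cb^3$ binary digits of $Z_g^+$ and $(-Z_g)^+$. For $j=0$ these digits are
variables or zero. For $j\ge1$, each of $Z_g^+$ and $(-Z_g)^+$ is zero or the
positive part of an integer affine form in the digits of the children. The
moduli of the coefficients of this form sum to at most $2^{Cb^3}$. Suppose that
the digits of the $i$-th child are programs of width $w$ and length $\ell_i$. By
Lemmas~\ref{lem:digits} and~\ref{lem:subst}, the digits for $g$ are programs of
width $b^Cw$ and length $b^C\sum_i\ell_i$. Induction on the depth, and one final
integer combination of digits, give $F$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $B,R\ge1$, $q\ge2$, $\tau\in(0,1]$. Let $f$ be a formula on $\R^n$ of depth
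at most $D$, with row sums at most $B$ and with $|c_0|\le R$ at every node. Put
$E=13B\sqrt q$. Then there is a random formula $\hat f$, taking finitely many
values, with depth at most $D$, size at most $4^D(2RE^D/\tau)^5$, and
coefficients of modulus at most $\max\{B,R\}$, such that
\[
\|\hat f(x)-f(x)\|_q\le\tau\qquad\text{for all }x\in[-R,R]^n.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
For every subformula $g$ of depth at most $j$ and every $l\in\N_0$ we construct a
random formula $g_l$ of depth at most $j$ and size at most $4^j32^l$ with
\begin{equation}\label{eq:ind}
\|g_l(x)-g(x)\|_q\le RE^j2^{-l},\qquad x\in[-R,R]^n.
\end{equation}
Since $|g|\le R(2B)^j$ on this box, \eqref{eq:ind} also holds for $g_{-1}=0$.
For a coordinate $g$ take $g_l=g$.

Let $g=\psi(c_0+\sum_ic_ig^i)$ have row sum $\bar c$. If $\bar c=0$, then $g$ is
a constant and can be written with size $1$. Otherwise draw an index $\iota$ with
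probabilities $|c_i|/\bar c$, independently of the formulas $g^i_m$, and put
\[
\Delta_m=\bar c\operatorname{sgn}(c_\iota)(g^\iota_m-g^\iota_{m-1}),
\qquad\text{so that}\qquad\|\Delta_m(x)\|_q\le3BRE^{j-1}2^{-m}.
\]
Let $\bar\Delta_m$ be the mean of $16^{l-m}$ independent copies of $\Delta_m$,
and set $g_l=\psi(c_0+\sum_{m=0}^l\bar\Delta_m)$, read as a single node. The size
of $g_l$ is at most $\sum_m16^{l-m}\cdot2\cdot4^{j-1}32^m\le4^j32^l$.

The argument of $\psi$ has expectation $c_0+\sum_ic_i\E[g^i_l(x)]$, so its bias
is at most $BRE^{j-1}2^{-l}$. By symmetrization and Khintchine's inequality, a
mean of $\nu$ independent copies of a variable $\Delta$ differs from
$\E[\Delta]$ by at most $2\sqrt{q/\nu}\,\|\Delta\|_q$ in $L^q$. The fluctuation
of the argument is thus at most
\[
6\sqrt q\,BRE^{j-1}\sum_{m=0}^l4^{m-l}2^{-m}\le12\sqrt q\,BRE^{j-1}2^{-l}.
\]
As $\psi$ is $1$-Lipschitz, \eqref{eq:ind} follows. Take $\hat f=f_l$ for the
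least $l$ with $RE^D2^{-l}\le\tau$.
\end{proof}

\subsection{Representation results for means of networks}

\begin{lemma}\label{lem:split}
Let $\Phi$ be a network with $d$ inputs, one output, and at most $H\ge1$ hidden
layers. Then $\cR(\Phi)$ is a sum of $\nu\le\cP(\Phi)$ formulas of depth at most
$H+1$ and size $S$, where $\sqrt\nu\,S\le\sqrt d\,\cP(\Phi)^{H/2}$. Their nonzero
coefficients are parameters of $\Phi$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
If there are $j\ge1$ hidden layers, take one summand for each neuron of the last
one, and attach the output bias to the first summand. Then $\nu=l_j$,
$S=l_0\cdots l_{j-1}$, and $\nu S^2=d\prod_{i=1}^jl_{i-1}l_i\le d\,\cP(\Phi)^H$.
If there is no hidden layer, take $\nu=1$ and $S=d$.
\end{proof}

The next corollary is the simplest use of Theorem~\ref{thm:main}. For
comparison, a mean of $M$ networks is charged the factor $M^2$ in
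\cite[Section~3]{GJS}.

\begin{cor}\label{cor:mean}
For every $H\in\N$ there is $c>0$ with the following property. Let
$0<\eps\le1\le B$, and let $u\colon[0,1]^d\to\R$ be $B$-Lipschitz. Let
$\Phi_1,\dots,\Phi_M$ be random networks with the same deterministic layer sizes,
at most $H$ hidden layers, and $P$ parameters of modulus at most $B$. Assume
$\E|u(x)-\frac1M\sum_m\cR(\Phi_m)(x)|\le\eps$ for all $x\in[0,1]^d$. Then some
network with at most $c(d\ln(2BMP/\eps))^cP^{H/2}\sqrt M$ parameters approximates
$u$ uniformly within $18\eps$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Apply Lemmas~\ref{lem:split} and~\ref{lem:formula} with
$b=k=(H+1)\lceil\log_2(4BP/\eps)\rceil$. Up to an error $\eps$, the mean becomes
one block of $M\nu$ programs of width $b^c$ and length $Sb^c$. By Markov's
inequality, Theorem~\ref{thm:main} applies with $9\eps$ in place of $\eps$.
\end{proof}

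\section{Kolmogorov PDEs}\label{sec:pde}

Corollary~\ref{cor:mean} does not apply to the Euler scheme, whose depth grows
with the number of steps. In this section we build a different sampler in two
stages. Proposition~\ref{prop:path} gives an approximate path that is a small
formula in the starting point. Lemma~\ref{lem:weight} gives weights that remove
its bias. Together with Theorem~\ref{thm:main} and the error estimate in
Lemma~\ref{lem:euler}, they yield Theorem~\ref{thm:pde}. The lower bound is
Proposition~\ref{prop:lower}.

\subsection{Setting and localization}

\begin{setting}\label{set}
Let $T>0$, $\kappa\ge1$, $\ee\ge0$, and let $\varphi_{m,d}$, $\phi^{m,d}_\delta$
satisfy \eqref{eq:reg} and \eqref{eq:app}. Let $A_d\in\R^{d\times d}$ be
symmetric and positive semidefinite with
$\operatorname{Trace}(A_d)\le\kappa d^\kappa$. Let $u_d\in C([0,T]\times\R^d)$ be
the at most polynomially growing viscosity solution of
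\[
\partial_tu_d=\langle\varphi_{1,d},\nabla u_d\rangle
+\operatorname{Trace}(A_d\operatorname{Hess}u_d),\qquad
u_d(0,\cdot)=\varphi_{0,d}.
\]
Besides (D) and (S) from Theorem~\ref{thm:intro}, we consider the condition
\begin{itemize}
\item[(E)] for all $d$, the matrix $A_d$ is invertible and
$\|A_d^{-1}\|\le\kappa d^\kappa$.
\end{itemize}
\end{setting}

Fix $d\in\N$ and $\eps\in(0,1]$, and put
\[
\lambda=\log_2(4d/\eps),\qquad Z=d\lambda\ge2,\qquad
I=\lceil\log_2(2/\eps)\rceil\le\lambda.
\]
The letter $c$ denotes constants that depend only on $T,\kappa,\ee,H$ and may
change between occurrences. Constants $c_\rho$ may also depend on $\rho$. Factors
$Z^c$ will be harmless. The starting point $x$ always lies in $[0,1]^d$, and we
often omit it.

Let $\sigma=\sqrt{2A_d}$, and let $W$ be a standard Brownian motion in $\R^d$. The
Feynman--Kac formula \cite[Theorem~3.1]{JSW} states that
$u_d(T,x)=\E[\varphi_{0,d}(\bar X_T)]$, where
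$\bar X_t=x+\int_0^t\varphi_{1,d}(\bar X_s)\,ds+\sigma W_t$. We use the standard
bound
\begin{equation}\label{eq:tail}
\P\big(\sup\nolimits_{s\le t}\|W_s\|>a\big)\le2d\,e^{-a^2/(2dt)}.
\end{equation}
It shows that $\Omega_1=\{\sup_{t\le T}\|W_t\|\le2\sqrt TZ\}$ has probability at
least $1-\eps^2$. On $\Omega_1$, Gronwall's lemma gives
$\sup_t\|\bar X_t\|\le R$ for a number $R=Z^c$.

Let $\pi_a$ be the projection onto $[-a,a]^d$. Coordinatewise it is the formula
$(z+a)^+-(z-a)^+-a$. Put
\[
g=\varphi_{0,d}\circ\pi_R,\qquad\mu=\varphi_{1,d}\circ\pi_R,\qquad
X_t=x+\int_0^t\mu(X_s)\,ds+\sigma W_t.
\]
Then $g$ and $\mu$ are bounded by $Z^c$, $\mu$ is $\kappa$-Lipschitz, and $g$ and
$x\mapsto\E[g(X_T)]$ are $Z^c$-Lipschitz. Since $X=\bar X$ on $\Omega_1$ and
$\|\varphi_{0,d}(\bar X_T)\|_2\le Z^c$, we have
\begin{equation}\label{eq:loc}
|u_d(T,x)-\E[g(X_T)]|\le Z^c\eps.
\end{equation}
For $\delta\in(0,1]$ let $\delta'=\delta/(\kappa d^\kappa(1+\sqrt dR)^\kappa)$,
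$g_\delta=\cR(\phi^{0,d}_{\delta'})\circ\pi_R$, and
$\mu_\delta=\cR(\phi^{1,d}_{\delta'})\circ\pi_R$. Then $|g-g_\delta|\le\delta$ and
$\|\mu-\mu_\delta\|\le\delta$ on $\R^d$. The two networks have at most
$Z^c\delta^{-\ee}$ and $Z^c\delta^{-\ee/2}$ parameters. We also write
$\mu_0=\mu$.

\subsection{Error analysis for the randomized Euler method}

\begin{lemma}\label{lem:euler}
Assume Setting~\ref{set}, and put $\chi=\max\{\ee,1+\ee/2\}$. For every
$j\in\N_0$ there is a random function $V_j$ with
$\|V_j(x)-g(X_T)\|_2\le Z^c2^{-j}$ whose realizations are computed by routines
with $cd$ registers and cost at most $Z^c2^{j\chi}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
Let $\delta=2^{-j}$ and $h=T\delta$. Let $\tau_n$ be uniform on $[nh,(n+1)h]$,
independent of each other and of $W$. Put
\[
z_0=x,\qquad z_{n+1}=z_n+h\mu_\delta(z_n+\sigma W_{\tau_n}),\qquad
V_j=g_\delta(z_{2^j}+\sigma W_T).
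\]
The cost bound is immediate. Given $W$, the errors
$\int_{nh}^{(n+1)h}\mu(X_s)\,ds-h\mu(X_{\tau_n})$ are independent and centred.
Each has $L^2$-norm at most $Z^ch^{3/2}$, so their partial sums have norm at most
$Z^ch$. As $X-\sigma W$ is $Z^c$-Lipschitz in time, the numbers
$e_n=\|X_{nh}-\sigma W_{nh}-z_n\|_2$ satisfy
$e_n\le Z^c\delta+\kappa h\sum_{m<n}e_m$. Hence
$e_n\le Z^c\delta(1+\kappa h)^n\le Z^ce^{\kappa T}\delta$.
\end{proof}

\subsection{Approximate paths given by small formulas}

\begin{prop}\label{prop:path}
Assume Setting~\ref{set} and {\rm(D)}. Let $\eta\in(0,1]$ and $\Theta=Z/\eta$.
There are $N,K\in\N$ with $N\le\Theta^c$, $K!\le\Theta^c$, and
$h:=T/N\le\eta^2$, a random variable $\varpi$ independent of $W$, and random
functions $v_0,\dots,v_{N-1}\colon[0,1]^d\to\R^d$ with the following properties.
\begin{enumerate}[(i)]
\item The function $v_n$ is determined by $\varpi$ and $W_0,W_h,\dots,W_{nh}$.
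\item Let $Y_t=x+\int_0^tv_{\lfloor s/h\rfloor}(x)\,ds+\sigma W_t$. For every
$x$, with probability at least $1-3\eps^2$,
\begin{equation}\label{eq:good}
\sup\nolimits_{t<T}\|\mu(Y_t)-v_{\lfloor t/h\rfloor}(x)\|\le\eta.
\end{equation}
\item On $\Omega_1$, the coordinates of all $v_n$ and all $Y_t$ are formulas in
$x$ with depth at most $cK$, coefficients of modulus at most $\Theta^c$, and size
at most $S_*$. Here $S_*=\Theta^{cK}$ in general, and
$S_*=\Theta^c(\lambda+\log_2\Theta)^{cK}$ under {\rm(S)}.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Let $\delta=\eta/c_1$ with $c_1=2+\kappa(2+T+2Te^{\kappa T})$. By
\eqref{eq:tail} we can choose $N\le\Theta^c$ such that $h\le\eta^2$,
$h(\sup\|\mu\|+2)\le\delta/2$, and, with probability at least $1-\eps^2$,
\begin{equation}\label{eq:incr}
\|\sigma(W_t-W_{nh})\|\le\delta/2\qquad\text{for all }n<N,\ t\in[nh,(n+1)h].
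\end{equation}
Define Picard iterates by
\[
y^0_n=x+\sigma W_{nh},\qquad y^{j+1}_n=y^0_n+h\sum_{m<n}\mu_\delta(y^j_m).
\]
The differences $\Delta^j_n=\|y^{j+1}_n-y^j_n\|$ satisfy
$\Delta^0_n\le\Gamma:=T(\sup\|\mu\|+1)$ and
$\Delta^j_n\le2T\delta+\kappa h\sum_{m<n}\Delta^{j-1}_m$. By induction,
\[
\Delta^j_n\le2T\delta\sum_{i<j}\frac{(\kappa nh)^i}{i!}
+\Gamma\frac{(\kappa nh)^j}{j!}.
\]
Let $K\ge1$ be minimal with $\Gamma(\kappa T)^K/K!\le\delta$. Then
$\Delta^K_n\le(1+2Te^{\kappa T})\delta$. Since $(\kappa T)^j\le c\sqrt{j!}$ for
all $j$, minimality gives $(K-1)!\le\Theta^c$, and hence $K!\le\Theta^c$.

Put $\bar v_n=\mu_\delta(y^K_n)$. Each coordinate of $\bar v_n$ is a
deterministic formula in the coordinates of $y^0_0,\dots,y^0_n$. Its depth is at
most $(H+4)(K+1)$, its size at most $\Theta^{cK}$, and its coefficients have
modulus at most $\Theta^c$. If (S) is not assumed, take $v_n=\bar v_n$.

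Under (S), the row sums of these formulas are at most
$(\lambda+\log_2\Theta)^c$; the nodes of the Picard sums have row sums at most
$1+T$. On $\Omega_1$ the arguments $y^0_m$ are bounded by $Z^c$. Apply
Lemma~\ref{lem:sparse} to each of the $Nd$ formulas, with
$q=\log_2(4Nd/\eps^2)$ and $\tau=\delta/(2\sqrt d)$. Let $\varpi$ collect the
random choices, made independently of $W$, and let $v_n$ be the result.
Conditionally on a path $W$ in $\Omega_1$, Markov's inequality and a union bound
show that
\begin{equation}\label{eq:close}
\|v_n-\bar v_n\|\le\delta\qquad\text{for all }n<N
\end{equation}
fails with probability at most $Nd\,2^{-q}\le\eps^2$. In both cases (i) is clear,
and (iii) follows on substituting $y^0_m=x+\sigma W_{mh}$.

Finally, \eqref{eq:incr} and \eqref{eq:close} hold together with probability at
least $1-3\eps^2$. For $t\in[nh,(n+1)h]$ they imply $\|Y_t-Y_{nh}\|\le\delta$ and
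$\|Y_{nh}-y^{K+1}_n\|\le T\delta$. Therefore
\[
\|\mu(Y_t)-v_n\|\le2\delta+\kappa\|Y_t-y^K_n\|
\le2\delta+\kappa(\delta+T\delta+\Delta^K_n)\le c_1\delta=\eta.\qedhere
\]
\end{proof}

In our applications $\log_2\Theta\le c\lambda$, and hence $K\le c\lambda$.
Turning these formulas into programs will cost factors $\lambda^{cK}$. For every
$a>0$ we have
$\lambda^K\le a^{-K}K!\,e^{a\lambda}\le e^{1/a}(K!)^2e^{a\lambda}$. So for every
$c$ there is $c'$, independent of $\rho$, such that
\begin{equation}\label{eq:overhead}
\lambda^{cK}\le c_\rho\,\Theta^{c'}(d/\eps)^\rho\qquad\text{for all }\rho>0.
\end{equation}

\subsection{Weights that remove the bias}

Let $0<h\le1/16$. For each $k\in\N$ draw times
$0<s_{k,1}<\dots<s_{k,k}<s_{k,k+1}:=h$, independently of $W$, with density
$a_k^{-1}\prod_{l=1}^k(s_{k,l+1}-s_{k,l})^{-1/2}$. Integrating each gap over
$(0,h)$ shows that the normalizing constant satisfies
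$a_k\le(2\sqrt h)^k\le2^{-k}$. For measurable
$\beta\colon[0,h]\times\R^d\to\R^d$ with $\|\beta\|\le1$ and for
$j\in\N_0\cup\{\infty\}$ put
\[
\xi_{k,l}=\frac{W_{s_{k,l+1}}-W_{s_{k,l}}}{\sqrt{s_{k,l+1}-s_{k,l}}},\qquad
\Lambda^j(\beta)=1+\sum_{k=1}^ja_k\prod_{l=1}^k
\big\langle\beta(s_{k,l},W_{s_{k,l}}),\xi_{k,l}\big\rangle.
\]

\begin{lemma}\label{lem:weight}
For such functions $\beta,\beta'$ the series converges in $L^2$, and
\begin{enumerate}[(i)]
\item $\E[\Lambda^j(\beta)^2]\le1+16h$,
\item $\|\Lambda^j(\beta')-\Lambda^\infty(\beta)\|_2
\le2\sup\|\beta'-\beta\|+2^{-j}$,
\item $\E[\Lambda^\infty(\beta)\,|\,W_h]=\E[\mathcal E\,|\,W_h]$, where
$\mathcal E$ is the stochastic exponential of
$\int\langle\beta(s,W_s),dW_s\rangle$ at time $h$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Given the times and the path up to $s_{k,l}$, the vector $\xi_{k,l}$ is standard
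normal. So for bounded $\beta_1,\dots,\beta_k$ the product
$\prod_l\langle\beta_l(s_{k,l},W_{s_{k,l}}),\xi_{k,l}\rangle$ has mean zero and
$L^2$-norm at most $\prod_l\sup\|\beta_l\|$. Thus $\E[\Lambda^j(\beta)]=1$ and
$\|\Lambda^j(\beta)-1\|_2\le\sum_ka_k\le4\sqrt h$, which gives (i). Replacing one
factor at a time gives (ii), because $\sum_kk2^{-k}=2$.

For (iii), recall that $\mathcal E=\sum_{k\ge0}\mathcal I_k(h)$ in $L^2$, where
$\mathcal I_0=1$ and
$\mathcal I_k(t)=\int_0^t\mathcal I_{k-1}(s)\langle\beta(s,W_s),dW_s\rangle$. Let
$f$ be bounded and measurable, let $\xi$ be standard normal, and put
$P_rf(y)=\E[f(y+\sqrt r\xi)]$. Then
\[
f(W_t)=\E[f(W_t)]+\int_0^t\langle\nabla P_{t-s}f(W_s),dW_s\rangle,\qquad
\nabla P_rf(y)=r^{-1/2}\,\E[f(y+\sqrt r\xi)\xi].
\]
By It\^o's isometry,
\[
\E[f(W_t)\mathcal I_k(t)]=\int_0^t\E[f_s(W_s)\mathcal I_{k-1}(s)]\,ds,\qquad
f_s=\langle\beta(s,\cdot),\nabla P_{t-s}f\rangle.
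\]
Here $|f_s|\le(t-s)^{-1/2}\sup|f|$, so the identity can be iterated and all
integrals converge absolutely. After $k$ steps the Markov property gives
\[
\E[f(W_h)\mathcal I_k(h)]=a_k\,\E\Big[f(W_h)\prod_{l=1}^k
\big\langle\beta(s_{k,l},W_{s_{k,l}}),\xi_{k,l}\big\rangle\Big].
\]
Summing over $k$ proves (iii).
\end{proof}

\subsection{Parameter bounds for Kolmogorov PDEs}

\begin{theorem}\label{thm:pde}
Assume Setting~\ref{set}, and let $\rho>0$. In each of the following cases there
are $c_\rho>0$ and networks $\Psi_{d,\eps}$, $d\in\N$, $\eps\in(0,1]$, with
$\sup_{x\in[0,1]^d}|u_d(T,x)-\cR(\Psi_{d,\eps})(x)|\le\eps$ and the stated bound.
\begin{enumerate}[(i)]
\item Under {\rm(E)}, {\rm(D)}, {\rm(S)}:\quad
$\cP(\Psi_{d,\eps})\le c_\rho d^{c_\rho}\eps^{-\max\{1,H\ee/2\}-\rho}$.
\item Under {\rm(E)}, {\rm(D)}:\quad
$\cP(\Psi_{d,\eps})\le c_\rho d^{c_\rho(1+\ln d)}\eps^{-\max\{1,H\ee/2\}-\rho}$.
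\item Under {\rm(D)}, {\rm(S)}, and $\ee<2$:\quad
$\cP(\Psi_{d,\eps})\le c_\rho d^{c_\rho}\eps^{-\gamma-\rho}$, where $\gamma<2$
depends only on $T,\kappa,\ee,H$.
\item Without further hypotheses:\quad
$\cP(\Psi_{d,\eps})\le c_\rho d^{c_\rho}\eps^{-\max\{2,\ee\}-\rho}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
For a random function $V$ of $x$, let $\mathsf M_n[V]$ denote the mean of $n$
independent copies of $V$.

\medskip\noindent\emph{Step 1: reduction.}
It suffices to construct a random function $U$ on $\G_{d,I}$ with
\begin{equation}\label{eq:goal}
\|U(x)-\E[g(X_T)]\|_2\le Z^c\eps\qquad\text{for all }x\in\G_{d,I},
\end{equation}
whose realizations have packed cost $(Z^c,t)$, where $t$ obeys the claimed bound
for every $\rho$. Indeed, \eqref{eq:loc}, Chebyshev's inequality, and
Theorem~\ref{thm:main} then give a network with uniform error $Z^c\eps$ and at
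most $Z^ct\ln(2t)$ parameters. Replacing $\eps$ by $\eps Z^{-c'}$ multiplies $Z$
by at most $1+2c'$, so for large $c'$ the error becomes at most $\eps$. The extra
powers of $Z$ are absorbed, since $Z^c\le c_\rho d^c(d/\eps)^\rho$.

\medskip\noindent\emph{Step 2: items (iv) and (iii).}
By Lemma~\ref{lem:euler}, the function
\[
U=\mathsf M_{4^I}[V_0]+\sum_{j=1}^I\mathsf M_{4^{I-j}}[V_j-V_{j-1}]
\]
satisfies \eqref{eq:goal}. It is computed by a routine with $cd$ registers and
cost at most $Z^c\sum_j4^{I-j}2^{j\chi}\le Z^c\eps^{-\max\{2,\ee\}}$. This proves
(iv).

For (iii) we have $\chi<2$. Let $a\in(0,1]$, $j_0=\lfloor aI\rfloor$, and
$\eta=2^{-j_0}$. Take $Y$ from Proposition~\ref{prop:path}, and put
$V=\mathbf 1_{\Omega_1}g_\eta(Y_T)$. On the event \eqref{eq:good}, Gronwall's
lemma gives $\|Y_T-X_T\|\le Te^{\kappa T}\eta$. Hence
$\|V-g(X_T)\|_2\le Z^c\eta$, and \eqref{eq:goal} holds for
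\[
U=\mathsf M_{4^I}[V]+\mathsf M_{4^{I-j_0}}[V_{j_0}-V]
+\sum_{j=j_0+1}^I\mathsf M_{4^{I-j}}[V_j-V_{j-1}].
\]
We compute all copies of the $V_j$ by a routine, at cost
$Z^c\eps^{-2}\eta^{2-\chi}$. Each copy of $V$ is a formula of depth at most $cK$
and size at most $\Theta^c\lambda^{cK}$. By Lemma~\ref{lem:formula} with
$b=\lceil\lambda^c\rceil$, it is within $\eps$ of a fixed multiple of a program
with width and length at most $\Theta^c\lambda^{cK}$ and values bounded by
$2^{Z^c}$. After this replacement the copies of $V$ form two blocks of at most
$4^I$ programs. By \eqref{eq:overhead} with $\rho=1/4$, they contribute at most
$Z^c\eta^{-c_2}\eps^{-5/4}$ to $t$, where $c_2\ge1$ does not depend on $a$. The
choice $a=1/(4c_2)$ proves (iii) with $\gamma=\max\{3/2,\,2-a(2-\chi)\}$.

\medskip\noindent\emph{Step 3: a weighted estimator.}
Assume (E) and (D). Choose $\eta=Z^{-c}\le1/4$ so small that
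$\eta\|\sigma^{-1}\|\le d^{-1/2}$ and
\begin{equation}\label{eq:small}
2dI^2(T/h)\,e^{-1/(512dh)}\le\eps^2\qquad\text{for all }0<h\le\eta^2.
\end{equation}
Apply Proposition~\ref{prop:path}. Now $\Theta$ and $N$ are at most $Z^c$, so the
path has only polylogarithmically many steps in $1/\eps$. For $n<N$ and
$\delta\in[0,1]$ put
\[
\beta_n^\delta(s,y)=\pi_{1/\sqrt d}
\big(\sigma^{-1}[\mu_\delta(Y_{nh}+sv_n+\sigma y)-v_n]\big).
\]
Then $\|\beta^\delta_n\|\le1$ and $\|\beta^\delta_n-\beta^0_n\|\le Z^c\delta$. Let
$\Lambda^j_n$ be the weight of Lemma~\ref{lem:weight} for the Brownian motion
$W_{nh+\cdot}-W_{nh}$. Its random times are independent of $\varpi$, of $W$, and
of those for other $n$, and they are the same for all $j$ and $x$. Define
\[
L_j=\prod_{n<N}\Lambda^j_n(\beta_n^{2^{-j}})\quad(j\in\N_0),\qquad
L_\infty=\prod_{n<N}\Lambda^\infty_n(\beta^0_n).
\]
Conditionally on $\varpi$, on $W$ up to time $nh$, and on the random times of
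earlier intervals, $\beta^\delta_n$ is deterministic and Lemma~\ref{lem:weight}
applies. Successive conditioning, and replacing one factor at a time, give
\begin{equation}\label{eq:L}
\|L_j\|_2\le e^{8T},\qquad\|L_j-L_\infty\|_2\le Z^c2^{-j}.
\end{equation}

Let $\beta_t=\beta_n^0(t-nh,W_t-W_{nh})$ for $t\in[nh,(n+1)h)$. Let
$\mathcal E=\prod_n\mathcal E_n$ be the stochastic exponential of
$\int\langle\beta_t,dW_t\rangle$ at time $T$, factored over the intervals. Let
$\mathcal G$ be generated by $\varpi$ and $W_0,W_h,\dots,W_T$. All $v_n$ and
$Y_{nh}$ are $\mathcal G$-measurable. Given $\mathcal G$, the Brownian bridges and
random times of different intervals are independent. Lemma~\ref{lem:weight}(iii)
therefore yields
\[
\E[L_\infty\,|\,\mathcal G]=\prod_n\E[\Lambda^\infty_n(\beta^0_n)\,|\,\mathcal G]
=\prod_n\E[\mathcal E_n\,|\,\mathcal G]=\E[\mathcal E\,|\,\mathcal G].
\]
So $\E[g(Y_T)L_\infty]=\E_{\mathbb Q}[g(Y_T)]$, where
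$d\mathbb Q=\mathcal E\,d\P$. By Girsanov's theorem,
$\tilde W_t=W_t-\int_0^t\beta_s\,ds$ is a $\mathbb Q$-Brownian motion. On the
event \eqref{eq:good} the projection in $\beta_t$ is inactive, and so
$Y_t=x+\int_0^t\mu(Y_s)\,ds+\sigma\tilde W_t$. This integral equation has a unique
solution for every continuous path $\tilde W$, and under $\mathbb Q$ that solution
has the law of $X$. The complement of \eqref{eq:good} has $\mathbb Q$-probability
at most $\|\mathcal E\|_2\sqrt3\,\eps\le\sqrt3\,e^{T/2}\eps$. Consequently
\begin{equation}\label{eq:bias}
|\E[g(Y_T)L_\infty]-\E[g(X_T)]|\le Z^c\eps.
\end{equation}

Let $\Omega_0\subseteq\Omega_1$ be the event that, in addition, the vectors
$\xi_{k,l}$ with $k\le I$ have norm at most $1/(16\sqrt h)$ on all $N$ intervals.
It does not depend on $x$, and $\P(\Omega_0)\ge1-2\eps^2$ by \eqref{eq:tail} and
\eqref{eq:small}. Put $g^{i}=g_{2^{-i}}$ for $i\ge0$, $g^{-1}=0$, $L_{-1}=0$, and
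\[
\Delta_{ij}=(g^i-g^{i-1})(Y_T)\,(L_j-L_{j-1}),\qquad
U'=\sum_{i,j\ge0,\ i+j\le I}
\mathsf M_{4^{I-i-j}}[\mathbf 1_{\Omega_0}\Delta_{ij}].
\]
The first factor of $\Delta_{ij}$ is bounded by $Z^c2^{-i}$, so \eqref{eq:L} gives
$\|\Delta_{ij}\|_2\le Z^c2^{-i-j}$. Moreover,
$\sum_{i,j\ge0}\Delta_{ij}=g(Y_T)L_\infty$ in $L^2$. The omitted terms, the
indicator, and the sampling each cause an error of at most $Z^c\eps$. With
\eqref{eq:bias}, this shows that $U'$ satisfies \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: conversion into programs.}
Each $\Delta_{ij}$ is a signed sum of at most four terms $g^{i'}(Y_T)L_{j'}$ with
$0\le i'\le i$ and $0\le j'\le j$. Consider one of them on $\Omega_0$. By
Lemma~\ref{lem:split} and Proposition~\ref{prop:path}(iii),
$g^{i'}(Y_T)=f_1+\dots+f_\nu$ with formulas $f_m$ in $x$ of size at most $S$,
where
\[
\nu\le Z^c2^{i\ee},\qquad\sqrt\nu\,S\le Z^cS_*2^{iH\ee/2}.
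\]
Each of the $N$ factors of $L_{j'}$ has the form
$1+\sum_{k\le j'}\prod_{l\le k}\zeta_{k,l}$, where $\zeta_{k,l}$ is $a_k^{1/k}$
times the corresponding inner product. On $\Omega_0$ we have
$|\zeta_{k,l}|\le1/8$. A coordinate of a drift network $\phi$ is a formula of size
at most $d\,\cP(\phi)^H$, so $\zeta_{k,l}$ is a formula in $x$ of size at most
$S'=Z^cS_*2^{jH\ee/2}$. All these formulas have depth at most $cK$, and their
sizes and coefficients are bounded by $2^{\lambda^c}$.

Apply Lemma~\ref{lem:formula} to all $f_m$ and $\zeta_{k,l}$, with a common
$b=\lceil\lambda^c\rceil$ and hence a common $s$. Denote the resulting quantities
by tildes. Each factor of $L_{j'}$ is at least $1/2$ and changes by at most
$\sum_kk4^{1-k}2^{-b}\le2^{1-b}$. If the constant in $b$ is large, it follows that
\[
|\tilde L_{j'}/L_{j'}-1|\le(1+2^{2-b})^N-1\le\eps,\qquad
\Big|\sum_m\tilde f_m-g^{i'}(Y_T)\Big|\le\nu2^{-b}\le\eps.
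\]
The term thus changes by at most $Z^c\eps|L_{j'}|$. Let $U$ arise from $U'$ by
making this replacement in every sample. By \eqref{eq:L}, $U$ satisfies
\eqref{eq:goal}.

The function $2^{s(1+Nj')}\tilde f_m\tilde L_{j'}$ is a product of integer affine
forms in products of the programs just obtained. By Lemma~\ref{lem:subst} it is a
program of width at most $\lambda^{cK}$ and length at most
$\lambda^{cK}(S+NI^2S')$. Its values are bounded by $2^{Z^c}$. For fixed
$i,j,i',j'$, the $4^{I-i-j}\nu$ programs obtained from all samples and all $m$
enter $U$ with the same real factor. They form one block, with zero programs for
samples outside $\Omega_0$. Since $H\ge1$, this block contributes to $t$ at most
\[
\lambda^{cK}(S+NI^2S')\,2^{I-i-j}\sqrt\nu
\le Z^c\lambda^{cK}S_*\,2^I\,2^{(i+j)(H\ee/2-1)}.
\]
Summing over $i+j\le I$, we obtain
\[
t\le Z^c\lambda^{cK}S_*\,\eps^{-\max\{1,H\ee/2\}}.
\]
Under (S) we have $S_*\le Z^c\lambda^{cK}$, and \eqref{eq:overhead} gives (i).
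Without (S), the bound $2^{K-1}\le K!\le Z^c$ gives $K\le c\ln Z$. Therefore
\[
\lambda^{cK}S_*\le e^{c(\ln Z)^2}\le e^{2c(\ln d)^2+2c(\ln\lambda)^2}
\le c_\rho\,d^{2c\ln d}(d/\eps)^\rho,
\]
which gives (ii).
\end{proof}

Theorem~\ref{thm:intro} is item (i) with $A_d=\Id_d$.

\subsection{A lower bound}

We use two published facts. First, the realizations of the ReLU networks with
given layer sizes and $P$ parameters form a class of pseudo-dimension at most
$CP^2$ \cite{GJ,BHLM}. Second, in a class of $[0,1]$-valued functions of
pseudo-dimension $V$, a set that is $\tau$-separated in $L^1$ of a probability
measure has at most $e(V+1)(2e/\tau)^V$ elements \cite{Hau}.

\begin{prop}\label{prop:lower}
Let $T,\ee>0$. There are data satisfying the hypotheses of
Theorem~\ref{thm:intro}, with $H=1$ and some $\kappa$, for which the following
holds. If networks $\Psi_{d,\eps}$ and numbers $c',\gamma>0$ satisfy
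\[
\|u_d(T,\cdot)-\cR(\Psi_{d,\eps})\|_{L^2([0,1]^d)}\le\eps,\qquad
\cP(\Psi_{d,\eps})\le c'd^{c'}\eps^{-\gamma}
\]
for all $d\in\N$ and $\eps\in(0,1]$, then $\gamma\ge\ee/2$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take zero drift, and zero initial value for small $d$. For large $d$ let
$k=\lfloor\ln d\rfloor$, and let $\omega$ range over the $n=\binom dk$ vectors in
$\{0,1\}^d$ with $k$ ones. Then $\ln n\le(\ln d)^2$, and $n$ grows faster than
every power of $d$. Let $\psi_0$ be the continuous $1$-periodic function with
$\psi_0(z)=z$ on $[-\frac14,\frac14]$ and slope $-1$ on $[\frac14,\frac34]$. The
function $\psi=\psi_0\mathbf 1_{[-d,d]}$ is a linear combination of $4d+2$
functions $(z-z_m)^+$. For $s\in\{-1,1\}^n$ put
\[
\varphi_s(x)=n^{-1/\ee-1/2}\sum_\omega s_\omega\psi(\langle\omega,x\rangle).
\]

The gradient of $\varphi_s$ is constant on each of the at most
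$((4d+2)n+1)^d$ open cells of a hyperplane arrangement that does not depend on
$s$. For uniformly random $s$, Hoeffding's inequality shows that a given partial
derivative on a given cell exceeds $dn^{-1/\ee}$ in modulus with probability at
most $2e^{-d^2/2}$. Hence at least half of all $s$ are \emph{good}, in the sense
that $\varphi_s$ is $d^2n^{-1/\ee}$-Lipschitz. Since $\varphi_s(0)=0$, a good
$\varphi_s$ satisfies the hypotheses with an absolute constant $\kappa$. For
$\delta\ge n^{-1/\ee}$ use the zero network. For smaller $\delta$ use the exact
representation, which has at most $Cd^2n\le Cd^2\delta^{-\ee}$ parameters, all of
modulus at most $d$.

A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. So there is a set
$\mathcal S$ of at least $e^{n/8}/2$ good vectors with mutual distances greater
than $n/4$. The solution at time $T$ is $u_s(x)=\E[\varphi_s(x+\sqrt2W_T)]$, and
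$|u_s|\le1$ on the cube for good $s$ and large $d$. The functions
$x\mapsto\E[\psi_0(\langle\omega,x+\sqrt2W_T\rangle)]$ are orthogonal in
$L^2([0,1]^d)$, because their Fourier supports are disjoint. Their norms are at
least $C^{-1}e^{-4\pi^2kT}\ge d^{-c}$. Replacing $\psi_0$ by $\psi$ changes each of
them on the cube by at most $e^{-(d-k)^2/(4kT)}$, which is negligible even after
multiplication by $n$. Thus the $u_s$, $s\in\mathcal S$, have mutual
$L^2$-distances at least $4\eps_d$, where $\eps_d=d^{-c}n^{-1/\ee}$.

Suppose that each of them is within $\eps_d$ of a network with at most $P$
parameters. Truncate the realizations to $[-1,1]$, which increases neither the
errors nor the pseudo-dimension. The truncated functions are
$2\eps_d$-separated in $L^2$, and hence $2\eps_d^2$-separated in $L^1$. There are
at most $2^P$ choices of layer sizes, so the two facts above give
$e^{n/8}/2\le(C/\eps_d)^{CP^2}$. Since $\ln(1/\eps_d)\le c(\ln d)^2$, this forces
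\[
P\ge\sqrt n/d\ge d^{-c}\eps_d^{-\ee/2}
\]
for large $d$. Let $\varphi_{0,d}$ be a function $\varphi_s$, $s\in\mathcal S$,
whose solution needs the most parameters at accuracy $\eps_d$. As $\eps_d$ decays
faster than every power of $d$, we conclude that $\gamma\ge\ee/2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AJKP} J.~Ackermann, A.~Jentzen, B.~Kuckuck, J.~L.~Padgett. Deep neural
networks with ReLU, leaky ReLU, and softplus activation provably overcome the
curse of dimensionality for space-time solutions of semilinear partial
differential equations. arXiv:2406.10876.

\bibitem{ACV} N.~Anari, S.~Chewi, T.-D.~Vuong. Fast parallel sampling under
isoperimetry. \emph{Conference on Learning Theory} (2024).

\bibitem{AK} P.~Andersson, A.~Kohatsu-Higa. Unbiased simulation of stochastic
differential equations using parametrix expansions. \emph{Bernoulli} 23 (2017).

\bibitem{BS} J.~Baggenstos, D.~Salimova. Approximation properties of residual
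neural networks for Kolmogorov PDEs. arXiv:2111.00215.

\bibitem{BK} V.~Bally, A.~Kohatsu-Higa. A probabilistic interpretation of the
parametrix method. \emph{Ann. Appl. Probab.} 25 (2015).

\bibitem{BHLM} P.~L.~Bartlett, N.~Harvey, C.~Liaw, A.~Mehrabian. Nearly-tight
VC-dimension and pseudodimension bounds for piecewise linear neural networks.
\emph{J. Mach. Learn. Res.} 20 (2019).

\bibitem{BMM} P.~L.~Bartlett, V.~Maiorov, R.~Meir. Almost linear VC-dimension
bounds for piecewise polynomial networks. \emph{Neural Comput.} 10 (1998).

\bibitem{BCH} P.~Beame, S.~Cook, H.~J.~Hoover. Log depth circuits for division and
related problems. \emph{SIAM J. Comput.} 15 (1986).

\bibitem{CHW} P.~A.~Cioica-Licht, M.~Hutzenthaler, P.~T.~Werner. Deep neural
networks overcome the curse of dimensionality in the numerical approximation of
semilinear partial differential equations. arXiv:2205.14398.

\bibitem{EGJS} D.~Elbr\"achter, P.~Grohs, A.~Jentzen, C.~Schwab. DNN expression
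rate analysis of high-dimensional PDEs: application to option pricing.
\emph{Constr. Approx.} 55 (2022).

\bibitem{Gil} M.~B.~Giles. Multilevel Monte Carlo path simulation.
\emph{Oper. Res.} 56 (2008).

\bibitem{GJ} P.~Goldberg, M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension
of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18 (1995).

\bibitem{GGJKS} L.~Gonon, P.~Grohs, A.~Jentzen, D.~Kofler, D.~\v{S}i\v{s}ka.
Uniform error estimates for artificial neural network approximations for heat
equations. arXiv:1911.09647.

\bibitem{GS} L.~Gonon, C.~Schwab. Deep ReLU network expression rates for option
prices in high-dimensional, exponential L\'evy models. \emph{Finance Stoch.} 25
(2021).

\bibitem{GHJW} P.~Grohs, F.~Hornung, A.~Jentzen, P.~von Wurstemberger. A proof that
artificial neural networks overcome the curse of dimensionality in the numerical
approximation of Black--Scholes partial differential equations.
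\emph{Mem. Amer. Math. Soc.} 284 (2023).

\bibitem{GJS} P.~Grohs, A.~Jentzen, D.~Salimova. Deep neural network approximations
for Monte Carlo algorithms. arXiv:1908.10828 (whose numbering we use). Journal
version: Deep neural network approximations for solutions of PDEs based on Monte
Carlo algorithms. \emph{Partial Differ. Equ. Appl.} 3 (2022).

\bibitem{HNT} A.-L.~Haji-Ali, F.~Nobile, R.~Tempone. Multi-index Monte Carlo: when
sparsity meets sampling. \emph{Numer. Math.} 132 (2016).

\bibitem{Hau} D.~Haussler. Sphere packing numbers for subsets of the Boolean
$n$-cube with bounded Vapnik--Chervonenkis dimension.
\emph{J. Combin. Theory Ser. A} 69 (1995).

\bibitem{Hei} S.~Heinrich. Multilevel Monte Carlo methods. \emph{Large-Scale
Scientific Computing}, Springer (2001).

\bibitem{HTT} P.~Henry-Labord\`ere, X.~Tan, N.~Touzi. Unbiased simulation of
stochastic differential equations. \emph{Ann. Appl. Probab.} 27 (2017).

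\bibitem{HJS} F.~Hornung, A.~Jentzen, D.~Salimova. Space-time deep neural network
approximations for high-dimensional partial differential equations.
arXiv:2006.02199.

\bibitem{HJKN} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A.~Nguyen. A proof that
rectified deep neural networks overcome the curse of dimensionality in the
numerical approximation of semilinear heat equations.
\emph{Partial Differ. Equ. Appl.} 1 (2020).

\bibitem{HJKNW} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A.~Nguyen, P.~von
Wurstemberger. Overcoming the curse of dimensionality in the numerical
approximation of semilinear parabolic partial differential equations.
arXiv:1807.01212.

\bibitem{JSW} A.~Jentzen, D.~Salimova, T.~Welti. A proof that deep artificial neural
networks overcome the curse of dimensionality in the numerical approximation of
Kolmogorov partial differential equations with constant diffusion and nonlinear
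drift coefficients. arXiv:1809.07321.

\bibitem{KK} K.~Kleinberg, T.~Kruse. Walk-on-spheres Monte Carlo and deep neural
network approximations of elliptic PDEs with drift and killing. arXiv:2608.09494.

\bibitem{KBKCS} A.~Kratsios, S.~Brugiapaglia, B.~J.~Kim, G.~Cousins, H.~S\'aez de
Oc\'ariz Borde. Algorithmic foundations of deep learning: complexity-theoretic
rates and a characterization of universal approximation. arXiv:2606.26705.

\bibitem{KW} R.~Kruse, Y.~Wu. A randomized Milstein method for stochastic
differential equations with non-differentiable drift coefficients.
\emph{Discrete Contin. Dyn. Syst. Ser. B} 24 (2019).

\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang, S.~Zhang. Deep network approximation for
smooth functions. \emph{SIAM J. Math. Anal.} 53 (2021).

\bibitem{MX} T.~Mao, J.~Xu. Do neural networks really beat the curse of
dimensionality? A bit-complexity view. arXiv:2608.01357.

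\bibitem{MS} I.~Mukhammadiev, D.~Salimova. Residual neural networks overcome the
curse of dimensionality for semilinear heat equations. arXiv:2609.03626.

\bibitem{RZ} C.~Reisinger, Y.~Zhang. Rectified deep neural networks overcome the
curse of dimensionality for nonsmooth value functions in zero-sum games of
nonlinear stiff systems. \emph{Anal. Appl.} 18 (2020).

\bibitem{SL} R.~Shen, Y.~T.~Lee. The randomized midpoint method for log-concave
sampling. \emph{Advances in Neural Information Processing Systems} (2019).

\bibitem{Sie} J.~W.~Siegel. Optimal approximation rates for deep ReLU neural
networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24 (2023).

\bibitem{SV} N.~P.~Smart, F.~Vercauteren. Fully homomorphic SIMD operations.
\emph{Des. Codes Cryptogr.} 71 (2014).

\bibitem{VYS} G.~Vardi, G.~Yehudai, O.~Shamir. On the optimal memorization power of
ReLU neural networks. \emph{International Conference on Learning Representations}
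(2022).

\bibitem{Wil} R.~Williams. Strong ETH breaks with Merlin and Arthur: short
non-interactive proofs of batch evaluation. \emph{Computational Complexity
Conference} (2016).

\bibitem{Yar} D.~Yarotsky. Optimal approximation of continuous functions by very
deep ReLU networks. \emph{Conference on Learning Theory} (2018).

\end{thebibliography}
\end{document}
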